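# Coupled regressions are asymptotically optimal for equivariant adaptive CCA without cross-correlation matrices in the rank-one Gaussian model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Canonical correlation analysis (CCA) of several data sets can be performed adaptively by coupled least squares regressions, which store autocorrelation matrices but no cross-correlation matrices. In this work we determine the best accuracy compatible with this saving. The data are Gaussian, with unknown covariances and one correlated component per data set. The dimensions and the sample size are proportional to a large parameter $m$, and a noisy calibration block is provided. We consider every linearly equivariant one-pass learner that keeps the exact autocorrelation matrices of all past blocks of $\delta m$ samples, together with $o(m^2)$ arbitrary bits. As $m\to\infty$ and then $\delta\to0$, the best learning curve in this class solves an explicit integral equation. It is attained by coupled regressions in which the reference signal of each data set omits its own output. Finally, after $tm$ samples with $t$ large, this optimum lags behind the best equivariant learner with unlimited memory by $(\kappa\log t+O(1))m$ samples, for an explicit $\kappa$.

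*Keywords:* Canonical correlation analysis (CCA); Adaptive algorithms; Least squares; Learning curves; Memory lower bounds

## 1. Introduction

Canonical correlation analysis (CCA) looks for the most correlated linear projections of two data sets. It was introduced by Hotelling (1936) and extended to several data sets by Kettenring (1971). When samples arrive sequentially, one would like to update the projections without storing the joint correlation matrix.

Gradient rules (Lai & Fyfe, 1999) need little memory but are slow for colored inputs, whereas power methods (Pezeshki, Scharf, Azimi-Sadjadi, & Hua, 2005) estimate the cross-correlation matrices. Vía, Santamaría, and Pérez (2007) found a third option. Their CCA–RLS algorithm runs one recursive least squares (RLS) regression per data set and couples the regressions through a reference signal, so that only autocorrelation matrices are stored. As a consequence, the reference of each sample is computed once and cannot be corrected when the filters improve. We ask how much accuracy this costs, and whether a cleverer use of the same matrices could avoid the loss.

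Several related questions have been answered. For two data sets, the high-dimensional accuracy of batch CCA is known (Bao, Hu, Pan, & Zhou, 2019; Bykhovskaya & Gorin, 2023), as is the recovery threshold with known covariances (Du, Hu, & Lepsveridze, 2026). Streaming algorithms reach the minimax rate up to small factors (Gao, Garber, Srebro, Wang, & Wang, 2019). Exact learning curves have been optimized within families of Hebbian rules (Kinouchi & Caticha, 1992; Van den Broeck & Reimann, 1996). Lower bounds for arbitrary algorithms restrict either the total memory (Dudeja & Hsu, 2024; Pensia et al., 2026; Sharan, Sidford, & Valiant, 2019) or the communication between data sets (Hadar, Liu, Polyanskiy, & Shayevitz, 2019; Rahmani, Yassaee, & Aref, 2025). Bounds on total memory do not answer our question. For a fixed number of data sets, the autocorrelation matrices occupy as much memory, in order of magnitude, as the matrices being avoided.

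In this paper we solve the problem for Gaussian data with one correlated component per data set, unknown covariances, proportional dimensions and a calibration block. We give a coupled regression algorithm with an explicit learning curve (Theorem 1). We then prove that, in the limit of short blocks, no equivariant learner improves on this curve, even if it keeps every blockwise autocorrelation matrix and $o(m^2)$ further bits (Theorem 2). Finally, we compute the resulting loss for long records (Theorem 3).

Omitting a node's own output from its reference is the principle of extrinsic information (Berrou, Glavieux, & Thitimajshima, 1993). Our converse is in the spirit of the van Trees inequality and of Fisher information bounds for quantized data (Barnes, Han, & Özgür, 2020; Wu, Wang, & Deng, 2026). Its new ingredient is Lemma 4. This shows that whatever an admissible learner retains about a block, its score is approximately a conditional expectation of the error signal of a virtual coupled regression algorithm.

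Section 2 reviews the regression formulation and fixes the model. Section 3 presents the algorithm, whose convergence and optimality are analyzed in Sections 4 and 5. Section 6 compares it with unrestricted learners, and Section 7 concludes. We use the following notation:

| Symbol | Meaning |
|---|---|
| $(\cdot)^T$ | Transpose |
| $\Vert\cdot\Vert$, $\Vert\cdot\Vert_F$ | Euclidean or operator norm, Frobenius norm |
| $\preceq$ | Positive semidefinite order |
| $(x)_+$ | $\max(x,0)$ |
| $E[\cdot]$ | Expectation |

## 2. Review of coupled regressions and problem statement

### 2.1. CCA as a set of regressions

For data matrices $X_1,\dots,X_M$ with $M\ge2$, the maximum variance (MAXVAR) canonical vectors solve

$$\beta h_k=(X_k^TX_k)^{-1}X_k^T\Big(\frac1M\sum_{l=1}^M X_lh_l\Big),\qquad k=1,\dots,M$$

(Vía et al., 2007). CCA–RLS treats these equations as $M$ regressions on a common reference. Its state consists of one autocorrelation matrix and one vector per data set.

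### 2.2. Signal model

We make the following assumptions.

**A.1.** The samples $(x_1,\dots,x_M)$ are independent and identically distributed. There are unknown invertible matrices $A_k$ such that each $A_kx_k$ is standard Gaussian. The first entries $z_k$ of these vectors form a vector $z\sim\mathcal N(0,R)$. All other entries are independent of each other and of $z$. The correlation matrix $R$ is fixed, known and positive definite, and each of its rows has a nonzero off-diagonal entry.

**A.2.** Data set $k$ has dimension $m_k=\alpha_km$, with $M$ and $\alpha_k>0$ fixed. Time $t$ corresponds to $tm$ samples. Integer rounding is ignored.

**A.3.** Block $0$ is a calibration block. Each data set receives $t_0m$ samples, independent of the other data sets, where $t_0>\max_k\alpha_k$. Each of these samples comes with a reference $\gamma_0z_k+\sqrt{\gamma_0}\,\xi$, where $\gamma_0>0$ is known and $\xi$ is independent standard Gaussian noise. Blocks $j=1,2,\dots$ then bring $n=\delta m$ joint samples each, without references, where $0<\delta\le1$. Block $j$ ends at time $t_j=t_0+j\delta\le T$.

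We write $X_{k,j}$ for block $j$ of data set $k$, with samples as rows. Let $h_k^T$ be the first row of $A_k$, so that $z_k=h_k^Tx_k$. The $k$-th vector of the main population MAXVAR solution is a multiple of $h_k$.

A filter $e$ for data set $k$ has *canonical coordinates* $A_k^{-T}e=(e_\parallel,e_\perp)$, where $e_\parallel$ is a scalar. On a new sample its output is $e_\parallel z_k$ plus independent noise of variance $\|e_\perp\|^2$. We therefore measure accuracy by the signal-to-noise ratio

$$\mathrm{SNR}_k(e)=e_\parallel^2/\|e_\perp\|^2 .$$

### 2.3. Learners without cross-correlation matrices

A learner, possibly randomized, reads the blocks in order and outputs a nonzero filter for each data set after each block.

It is **equivariant** if, for all data and all invertible $B_k$, replacing every $X_{k,j}$ by $X_{k,j}B_k$ changes the law of the outputs $e_k$ into that of $B_k^{-1}e_k$. This is the defining invariance of CCA.

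It is **cross-correlation-free** if its outputs after block $j$, and everything that it carries beyond that block, are functions of:

- its random seed and the calibration data;
- the exact matrices $X_{k,i}^TX_{k,i}$, for all $k$ and all $i\le j$;
- strings $S_1,\dots,S_j$ of $o(m^2)$ bits each.

The string $S_i$ may be any measurable function of the whole of block $i$ and of what was carried beyond block $i-1$. Computation is unrestricted.

For example, consider CCA–RLS without forgetting, initialized from the calibration block and normalized by the energy constraint (7) of Vía et al. (2007). With its vectors stored to finite precision in whitened coordinates, as in Section 3.2, it belongs to this class for every $\delta$. The block length must enter the definition, because the autocorrelation matrix of a single sample determines that sample up to sign.

## 3. Learning algorithm with extrinsic references

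In this section we construct the reference signals, the algorithm and its learning curve.

### 3.1. Reference signals

Let $P=R^{-1}$ and $\bar\gamma_k=P_{kk}-1$. Let $P_{(k)}$ be $P$ without row and column $k$, and let $p_k\neq0$ be column $k$ of $P$ without entry $k$. For $\theta\in[0,\infty)^M$, put $\Theta_{(k)}=\mathrm{diag}(\theta_l)_{l\ne k}$ and

$$a_k=(a_{kl})_{l\neq k}=(P_{(k)}+\Theta_{(k)})^{-1}p_k,\qquad G_k(\theta)=\bar\gamma_k-p_k^Ta_k. \tag{1}$$

Given filter outputs $y_1,\dots,y_M$, the reference for data set $k$ is

$$r_k=-\sum_{l\ne k}a_{kl}y_l. \tag{2}$$

Define $w_k=z_k-(Pz)_k$ and $\varepsilon_l=y_l-\theta_lz_l-(Pz)_l$. Substitution shows that, for arbitrary outputs,

$$r_k-G_k(\theta)z_k=w_k-\sum_{l\ne k}a_{kl}\varepsilon_l. \tag{3}$$

The variable $w_k$ is independent of $x_k$ and has variance $\bar\gamma_k$.

Now suppose that $y_l=\theta_lz_l+\sigma_l\xi_l$, with independent standard Gaussian noises $\xi_l$. For $l\ne k$, the $\varepsilon_l$ are uncorrelated with $z_k$, satisfy $E[w_k\varepsilon_l]=P_{kl}$, and have covariance matrix $P_{(k)}+\mathrm{diag}(\sigma_l^2)$. Hence (3) is independent of $z_k$, with variance

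$$G_k(\theta)+\sum_{l\ne k}a_{kl}^2(\sigma_l^2-\theta_l). \tag{4}$$

Taking $\sigma_l^2=\theta_l$, we see that outputs with SNRs $\theta_l$ produce a reference with SNR $G_k(\theta)\in[0,\bar\gamma_k]$, in the same scaling as in A.3.

### 3.2. The algorithm

Given a bounded profile $\gamma(\tau)\ge0$ of reference SNRs and a time $t>\alpha$, consider the equation in $\theta\geq 0$

$$\int_0^t\frac{(t-\alpha)\gamma(\tau)-\alpha\theta}{1+\gamma(\tau)+\theta}\,d\tau=0. \tag{5}$$

Its left side is strictly decreasing in $\theta$, and it has a unique root. For a constant profile the root is $(t/\alpha-1)\gamma$.

**Algorithm 1.** Put $\gamma_{k,0}=\gamma_0$, and let $r_{k,0}$ be the calibration references. For $j=0,1,\dots$ and each $k$:

1. If $j\ge1$, compute the outputs $y_l=X_{l,j}f_{l,j-1}$. Form $r_{k,j}$ by (2) with $\theta=(\theta_{l,j-1})_l$, and put $\gamma_{k,j}=G_k(\theta)$.
2. Let $\theta_{k,j}$ solve (5) with $\alpha=\alpha_k$, $t=t_j$, and the profile equal to $\gamma_{k,i}$ on block $i$. Put $c=\alpha_k/t_j$ and $s=(\theta_{k,j}+1-c)^{-1}$.
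3. Compute

$$\Gamma=\sum_{i\le j}(\gamma_{k,i}+c)X_{k,i}^TX_{k,i},\qquad f_{k,j}=(s\Gamma)^{-1}\sum_{i\le j}X_{k,i}^Tr_{k,i}. \tag{6}$$

The numbers $\gamma_{k,j}$ and $\theta_{k,j}$ are deterministic. Each data set keeps two running matrices, one weighted and one unweighted, and transmits one scalar per sample. The cost is $O(\sum_km_k^2/\delta)$ operations per sample.

The strings hold the vectors $X_{k,j}^Tr_{k,j}$. They are expressed in uniformly random coordinates that whiten the calibration block, and rounded to a sufficiently large multiple of $\log m$ bits per entry. This makes the algorithm equivariant and cross-correlation-free. Rounding changes the filters by $o(1)$ in canonical coordinates, which does not affect the arguments below.

### 3.3. Learning curve

Define $\theta(t)=(\theta_k(t))_k$ for $t\ge t_0$ by

$$\boxed{\;\int_0^t\frac{(t-\alpha_k)\gamma_k(\tau)-\alpha_k\theta_k(t)}{1+\gamma_k(\tau)+\theta_k(t)}\,d\tau=0,\qquad \gamma_k(\tau)=\begin{cases}\gamma_0,&\tau\le t_0,\\ G_k(\theta(\tau)),&\tau>t_0.\end{cases}\;} \tag{7}$$

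On bounded sets, the derivative of (5) in $\theta$ is bounded away from zero. Its root is therefore Lipschitz in $t$ and in the $L^1$ norm of the profile. The functions $G_k$ are bounded and Lipschitz. Picard iteration and Gronwall's inequality then give a unique solution of (7), and

$$|\theta_{k,j}-\theta_k(t_j)|\le C\delta\qquad(t_j\le T). \tag{8}$$

## 4. Convergence analysis

In this section and the next, $T$ and $\delta$ are fixed while $m\to\infty$, so the number of blocks is bounded. The letter $C$ denotes constants that depend on the model and on $T$, but not on $\delta$ or $m$. The letter $K$ denotes random variables whose moments stay bounded. Bounds with a constant $C$ on random quantities hold with probability tending to one, and $o(1)$ means convergence to zero in probability. Norms and traces of matrices such as $\Gamma$ are taken in canonical coordinates.

We use two standard facts about a standard Gaussian matrix $X$.

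**F.1.** If its dimensions are proportional to $m$, with more rows than columns by a fixed factor, its singular values lie in $[\sqrt m/C,\,C\sqrt m]$. The extreme singular values of $X/\sqrt m$ and their reciprocals have bounded moments (Chen & Dongarra, 2005).

**F.2.** Let $F$ be symmetric and independent of $X$, and let $\tau$ be at least the number of rows of $X$. With probability at least $1-e^{-\tau}$,

$$\|XFX^T-(\operatorname{tr}F)I\|\le C(\sqrt\tau\|F\|_F+\tau\|F\|).$$

This follows from the Hanson–Wright inequality and a net argument (Vershynin, 2018). For a block of $n$ rows and $\|F\|\le C/m$, the right side is at most $C\sqrt\delta$.

By F.1, the normalized quantities below have bounded moments. Bounds that hold with probability tending to one therefore survive conditional expectations, up to $o(1)$.

The following lemma describes one regression. Part (a) is a calculation of a familiar type (Peacock, Collings, & Honig, 2005; Silverstein & Bai, 1995). Part (b) permits dependent errors. Both are proved in the Appendix.

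**Lemma 1.** *Let $X$ be a standard Gaussian $t_jm\times\alpha m$ matrix, split into blocks $X_0,\dots,X_j$ as in A.3, and let $z_i$ be the first column of $X_i$. Given bounded constants $\gamma_0,\dots,\gamma_j\ge0$, define $\theta,c,s,\Gamma$ as in Algorithm 1, and put*

$$f=(s\Gamma)^{-1}\sum_{i\le j}X_i^T(\gamma_iz_i+b_i).$$

*Then $\operatorname{tr}\Gamma^{-1}=s+o(1)$, and the following statements hold.*

*(a) If the $b_i\sim\mathcal N(0,\gamma_iI)$ are independent of each other and of $X$, then $f_\parallel=\theta+o(1)$ and $\|f_\perp\|^2=\theta+o(1)$.*

*(b) Suppose only that $b_0$ is as in (a). Let $(\mathcal F_i)$ be a filtration such that $X$ is $\mathcal F_0$-measurable, $b_i$ is $\mathcal F_i$-measurable, and $E[b_ib_i^T\mid\mathcal F_{i-1}]\preceq KI$ for $i\geq1$. Then $f_\parallel=\theta+o(1)$ and*

$$\|f_\perp\|^2\le\theta+C\sqrt\delta+C\delta\sum_{i=1}^j\big(\|b_i\|^2/n-\gamma_i\big)_++o(1). \tag{9}$$

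**Theorem 1.** *Under A.1–A.3, for any matrices $A_k$, Algorithm 1 satisfies $\mathrm{SNR}_k(f_{k,j})=\theta_{k,j}+o(1)$. In particular, its SNR is within $C\delta$ of $\theta_k(t_j)$ with probability tending to one.*

**Proof.** We show by induction that both $(f_{k,j})_\parallel$ and $\|(f_{k,j})_\perp\|^2$ equal $\theta_{k,j}+o(1)$. For $j=0$ this is Lemma 1(a).

Suppose that it holds before block $j$. Conditionally on the past, the rows of block $j$ are independent and Gaussian. The reference $r_{k,j}$ uses only the other data sets, so it is correlated with $X_{k,j}$ only through $z_{k,j}=X_{k,j}h_k$. By (4),

$$r_{k,j}=(\gamma_{k,j}+o(1))z_{k,j}+(\sqrt{\gamma_{k,j}}+o(1))\xi_{k,j},$$

where $\xi_{k,j}$ is standard Gaussian and independent of $X_{k,j}$ and of the past. For fixed $k$, all the $X_{k,i}$ and $\xi_{k,i}$ are thus jointly independent.

The $o(1)$ coefficients change the references by $o(\sqrt m)$ in norm, and hence the filter by $o(1)$. Lemma 1(a) completes the induction, and (8) gives the last assertion. □

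## 5. Optimality analysis

In this section we prove the main result.

**Theorem 2.** *Assume A.1–A.3. There is a constant $C$, independent of $\delta$, with the following property. For every equivariant, cross-correlation-free learner and any matrices $A_k$, the filter $e$ output for data set $k$ after block $j$ satisfies*

$$\mathrm{SNR}_k(e)\le\theta_k(t_j)+C\sqrt\delta$$

*with probability tending to one.*

Together with Theorem 1, this identifies (7) as the optimal learning curve when $m\to\infty$ and then $\delta\to0$.

### 5.1. Reduction to a Bayesian problem

By equivariance, we may replace $X_{k,j}$ by $X_{k,j}B_k$, where $B_k$ is uniformly chosen among the matrices for which $X_{k,0}B_k$ has orthonormal columns. We keep the same notation after this change.

The matrix $A_k$ is now random. It is independent of the orthonormal matrix $X_{k,0}$, and $X_{k,0}A_k^T$ is standard Gaussian. Thus $A_kA_k^T$ is Wishart, and $A_k$ has density proportional to

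$$|\det A_k|^{t_0m-m_k}\exp\big(-\|X_{k,0}A_k^T\|_F^2/2\big).$$

The $A_k$ are independent, and $A$ will denote all of them.

For every $k$ and $j\ge1$, draw an independent uniform orthogonal matrix $O_{k,j}$ of order $n$, and put

$$Y_{k,j}=O_{k,j}^TX_{k,j},\qquad Y_{k,0}=X_{k,0}.$$

Let $\mathcal K_j$ consist of the seed, the calibration data, all $Y_{k,i}$ with $i\le j$, and $S_1,\dots,S_j$. Since $Y_{k,i}^TY_{k,i}=X_{k,i}^TX_{k,i}$, everything that the learner retains is a function of $\mathcal K_j$.

Fix $k$ and $j$, and drop the index $k$. Let $X$ stack blocks $0,\dots,j$, with $N$ rows and $d$ columns, and put $\Phi=X^TX$ and $c=d/N$. Let $\mathcal D$ contain the seed, all observations and rotations up to block $j$, and the vectors $h_l$ for $l\neq k$. With $w_i$ the vector of values of $w_k$ on block $i$, define

$$V=X_0^T(r_0-\gamma_0X_0h)+\sum_{i=1}^jX_i^Tw_i-\hat c\,\Phi h,\qquad \hat c=1-\frac{N-d}{\|Xh\|^2}=c+o(1). \tag{10}$$

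**Lemma 2.** *(a) If $e$ and $f$ are functions of $(\mathcal D,h)$ with $e^T\Phi e$ and $f^T\Phi f$ of order at most $N$, then*

$$e^T\Phi f/N=e_\parallel f_\parallel+(1-c)\,e_\perp^Tf_\perp+o(1).$$

*(b) Let $\mathcal I$ be a function of $\mathcal D$ that determines $\Phi$, and let $\bar V=E[V\mid\mathcal I,h]$. Then $E[\bar V\bar V^T\mid\mathcal I]\preceq K\Phi$.*

**Proof.** Let $H$ consist of the rows of $A_k$ other than $h^T$. Given $(\mathcal D,h)$, its density is proportional to $|\det A_k|^{N-d}\exp(-\|XH^T\|_F^2/2)$. Choose an orthogonal matrix $Q$, depending only on $(\Phi,h)$, such that

$$A_k\Phi^{1/2}Q=\begin{pmatrix}\|Xh\|&0\\ g&U\end{pmatrix}.$$

Then $g$ is standard Gaussian and independent of $U$, and $U^TU$ is Wishart of order $d-1$ with $N-1$ degrees of freedom.

The vector $Q^T\Phi^{1/2}e$ is determined by $(\mathcal D,h)$, and it equals $(\|Xh\|e_\parallel+g^Te_\perp,\;U^Te_\perp)$. For a Wishart matrix $\mathcal W$ of order $p$ with identity scale and $\nu$ degrees of freedom, and a fixed $v\ne0$, the ratio $v^Tv/v^T\mathcal W^{-1}v$ is $\chi^2_{\nu-p+1}$ (Muirhead, 1982, Theorem 3.2.12). Hence

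$$\|U^Te_\perp\|^2=\|e_\perp\|^2\chi^2_{N-d+1}.$$

Also, $g^Te_\perp$ is of order $\|e_\perp\|$, and $\|Xh\|^2/N\to1$. This proves (a) for $e=f$, and polarization gives the general case.

The same change of variables shows that integrating out $H$ leaves the factor $\|Xh\|^{N-d}$. The posterior density $\pi$ of $h$ given $\mathcal D$ is this factor times a Gaussian function, and differentiation gives $\nabla\log\pi=V$. Using $\Phi hh^T\Phi\preceq\|Xh\|^2\Phi$, we find

$$-\nabla^2\log\pi\preceq\big(C+(N-d)/\|Xh\|^2\big)\Phi.$$

Integration by parts gives $E[VV^T\mid\mathcal D]=E[-\nabla^2\log\pi\mid\mathcal D]$. Conditioning on $\mathcal I$ and applying Jensen's inequality proves (b). □

### 5.2. Retained scores and virtual filters

Given $A$, $\mathcal K_{j-1}$ and the matrices $Y_{k,j}$, the rotations of block $j$ have density proportional to

$$\exp\Big(-\sum_{k<l}P_{kl}z_k^Tz_l\Big),\qquad z_k=O_{k,j}Y_{k,j}h_k, \tag{11}$$

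with respect to the uniform law. Define the *retained scores*

$$b_{k,0}=r_{k,0}-\gamma_0X_{k,0}h_k,\qquad b_{k,j}=E[O_{k,j}^Tw_{k,j}\mid A,\mathcal K_j].$$

By (11), $b_{k,j}$ depends on $A$ only through $h_1,\dots,h_M$. Given $A$ and $\mathcal K_j$, the rotations of block $j$ are independent of all later blocks and strings. Conditioning on those as well therefore leaves $b_{k,j}$ unchanged.

The retained scores satisfy the hypothesis of Lemma 1(b), applied to the standard Gaussian blocks $Y_{k,i}A_k^T$. To see this, let $\mathcal F_i$ contain $A$, $\mathcal K_i$ and all the matrices $Y$ up to time $T$. By (11), given $\mathcal F_{i-1}$, the law of $O_{k,i}^Tw_{k,i}$ is invariant under orthogonal maps that fix $Y_{k,i}h_k$. Its conditional second moment matrix thus has at most two eigenvalues. They are bounded by the conditional expectations of

$$(z_{k,i}^Tw_{k,i})^2/\|z_{k,i}\|^2\qquad\text{and}\qquad \|w_{k,i}\|^2/(n-1).$$

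Both have bounded moments, because $w_k$ is independent of $z_k$. Jensen's inequality transfers the bound to $b_{k,i}$.

With the same $\gamma_{k,i},c,s,\Gamma$ as in Algorithm 1, define the *virtual filter*

$$\tilde f_{k,j}=(s\Gamma)^{-1}\sum_{i\le j}Y_{k,i}^T(\gamma_{k,i}Y_{k,i}h_k+b_{k,i}).$$

It depends on the unknown $h_l$, and serves only for the analysis. Dropping $k$, its definition can be written as

$$\sum_{i\le j}Y_i^Tb_i=\Gamma(s\tilde f_j-h)+c\,\Phi h. \tag{12}$$

### 5.3. What can be retained from one block

The first step is that a short string says little about the mean of a random rotation.

**Lemma 3.** *Let $O$ be uniform among the orthogonal matrices of order $n\geq2$ with $O^T\nu=\eta$, where $\|\nu\|=\|\eta\|>0$. If $S$ is a function of $O$ with at most $2^B$ values, then*

$$E\big\|E[O\mid S]\big\|_F^2\le1+CB/n.$$

**Proof.** Write $O=\nu\eta^T/\|\nu\|^2+O'$, where $O'$ is a uniform isometry from $\eta^\perp$ to $\nu^\perp$. Realize $O'$ as the polar factor of a standard Gaussian matrix $Z$ of order $n-1$. Then $E[Z\mid O']=\chi O'$, where the mean singular value $\chi$ is at least $\sqrt n/C$. By Jensen's inequality, for every matrix $F$,

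$$E\exp(\operatorname{tr}F^TO')\le\exp\big(\|F\|_F^2/(2\chi^2)\big).$$

Restrict the expectation to an event of probability $p$, apply Jensen's inequality again, and take $F$ to be $\chi^2$ times the mean of $O'$ on that event. The squared Frobenius norm of this mean is then at most $2\chi^{-2}\log(1/p)$. Averaging over the values of $S$, whose entropy is at most $B\log2$, proves the claim. □

We can now relate an arbitrary learner to coupled regressions.

**Lemma 4.** *On block $j\ge1$, form the virtual outputs $y_l=X_{l,j}\tilde f_{l,j-1}$, and the references $\tilde r_k$ given by (2) with $\theta=(\theta_{l,j-1})_l$. Then*

$$\Big\|b_{k,j}-E\big[O_{k,j}^T(\tilde r_k-\gamma_{k,j}z_k)\mid A,\mathcal K_j\big]\Big\|\le\big(C\sqrt\delta+o(1)\big)\sqrt n.$$

**Proof.** We omit the index $j$ on the matrices and vectors of the current block. By (3), it suffices to prove the same bound for $E[O_k^T\varepsilon_l\mid A,\mathcal K_j]$, for each $l\ne k$. Fix such an $l$, and define

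$$\nu=\sum_{l'\ne l}P_{ll'}z_{l'},\qquad \eta=O_l^T\nu,\qquad \zeta=Y_lh_l.$$

Let $\mathcal I$ consist of $\mathcal K_{j-1}$, all the current matrices $Y$, the vectors $h_{l'}$ and current rotations $O_{l'}$ for $l'\neq l$, and $\eta$.

*Step 1: up to a small error, $O_l^T\varepsilon_l$ has bounded conditional second moments.* Let $\Gamma,\Phi,c,s,\theta_l$ be the quantities of data set $l$ at the end of block $j-1$. Let $\Phi'$ and $\hat c$ be those of Lemma 2 at the end of block $j$. Then $|c-\hat c|\le C\delta+o(1)$.

The vector $O_l^Tw_l=(1-P_{ll})\zeta-\eta$ is determined by $(\mathcal I,h_l)$. Conditioning (10) on $(\mathcal I,h_l)$ replaces the scores of the earlier blocks by their retained scores. Hence, by (12),

$$\bar V=\Gamma(s\tilde f_{l,j-1}-h_l)+(c-\hat c)\Phi h_l+Y_l^T(O_l^Tw_l-\hat c\,\zeta).$$

Put $u=s^{-1}Y_l\Gamma^{-1}\bar V$. By Lemma 2(b) and F.1,

$$E[uu^T\mid\mathcal I]\preceq Ks^{-2}\,Y_l\Gamma^{-1}\Phi'\Gamma^{-1}Y_l^T\preceq K'I, \tag{13}$$

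where $K'$ is $\mathcal I$-measurable and has bounded moments.

In canonical coordinates, $Y_l$ is standard Gaussian and independent of the past. Therefore $\|Y_l\Gamma^{-1}\Phi h_l\|\le C\sqrt n$. By F.2 and Lemma 1,

$$\|Y_l\Gamma^{-1}Y_l^T-sI\|\le C\sqrt\delta+o(1).$$

Up to an error of norm $(C\sqrt\delta+o(1))\sqrt n$, we obtain

$$u\approx O_l^T\big(y_l-s^{-1}z_l+w_l-cz_l\big)=O_l^T\varepsilon_l. \tag{14}$$

The last equality uses $s^{-1}=\theta_l+1-c$ and $w_l=z_l-(Pz)_l$.

*Step 2: the string cannot retain the rotation of $u$.* The density (11) depends on $O_l$ only through $\nu^TO_l\zeta=\eta^T\zeta$. Thus, given $\mathcal I$, the matrix $O_l$ is uniform subject to $O_l^T\nu=\eta$, and it is independent of $A$.

The string $S_j$ is a function of $(\mathcal I,O_l)$. It follows that

$$\bar O:=E[O_l\mid\mathcal I,A,S_j]=E[O_l\mid\mathcal I,S_j]$$

is conditionally independent of $u$ given $\mathcal I$. By (13) and Lemma 3, with $B=o(m^2)$,

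$$E[\|\bar Ou\|^2\mid\mathcal I]\le K'(1+CB/n)=o(n).$$

The variables $O_k$, $u$ and $\mathcal K_j$ are all determined by $(\mathcal I,A,S_j)$. Hence

$$E[O_k^TO_lu\mid A,\mathcal K_j]=E[O_k^T\bar Ou\mid A,\mathcal K_j],$$

which has norm $o(\sqrt n)$. Combining this with (14) finishes the proof. □

### 5.4. Proof of Theorem 2

*Step 1: the virtual filters are no noisier than those of Algorithm 1.* We construct deterministic numbers $D_j\geq0$ such that, for every $k$,

$$\|b_{k,j}\|^2/n\le\gamma_{k,j}+D_j+o(1). \tag{15}$$

Suppose that (15) holds for blocks $1,\dots,j-1$, and put $\Delta=\sqrt\delta+\delta\sum_{1\le i<j}D_i$. By Lemma 1(b),

$$(\tilde f_{l,j-1})_\parallel=\theta_{l,j-1}+o(1),\qquad \|(\tilde f_{l,j-1})_\perp\|^2\le\theta_{l,j-1}+C\Delta+o(1).$$

Given $A$, these filters are independent of block $j$. Conditionally on $A$ and the past, the entries of $\tilde r_k-\gamma_{k,j}z_k$ are therefore independent centered Gaussians. By (4), their variance is at most $\gamma_{k,j}+C\Delta+o(1)$.

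The law of large numbers, Jensen's inequality and Lemma 4 now give

$$\|b_{k,j}\|/\sqrt n\le\sqrt{\gamma_{k,j}+C\Delta}+C\sqrt\delta+o(1).$$

Thus (15) holds with $D_j=C\sqrt\delta+C\delta\sum_{1\le i<j}D_i$. The discrete Gronwall inequality gives $D_j\le C\sqrt\delta$ for all $t_j\le T$. Applying Lemma 1(b) once more,

$$(\tilde f_{k,j})_\parallel=\theta_{k,j}+o(1),\qquad\|(\tilde f_{k,j})_\perp\|^2\le\theta_{k,j}+C\sqrt\delta+o(1). \tag{16}$$

*Step 2: the virtual filter bounds every output.* Drop the indices, and scale the output $e$ so that $e^T\Phi e=N$. Apply Lemma 2(b) with $\mathcal I$ consisting of $\mathcal K_j$ and the $h_l$ for $l\ne k$. By (10) and (12),

$$\Gamma^{-1}\bar V=s\tilde f-h+(c-\hat c)\Gamma^{-1}\Phi h.$$

The vector $\Gamma^{-1}\Phi e$ is $\mathcal I$-measurable, and $\Gamma\succeq c\Phi$. Hence $e^T\Phi\Gamma^{-1}\bar V$ has conditional second moment at most $KN/c^2$. Since $\hat c=c+o(1)$, it follows that

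$$e^T\Phi(s\tilde f-h)=o(N).$$

We convert this by Lemma 2(a). Using $\tilde f_\parallel=\theta+o(1)$ and $1-s\theta=s(1-c)$, we obtain

$$e_\parallel=e_\perp^T\tilde f_\perp+o(1).$$

Lemma 2(a) also gives $e_\parallel^2+(1-c)\|e_\perp\|^2=1+o(1)$. These two relations keep $\|e_\perp\|$ away from zero. By the Cauchy–Schwarz inequality,

$$\mathrm{SNR}_k(e)\le\|\tilde f_\perp\|^2+o(1). \tag{17}$$

The theorem follows from (16), (17) and (8). □

## 6. Comparison with other techniques

In this section we compare the optimal curve with learners whose memory is unrestricted. The limit $m\to\infty$ is taken first, and the terms $O(1)$ are bounded as $t\to\infty$.

**Theorem 3.** *Assume A.1–A.3.*

*(a) The solution of (7) satisfies*

$$\theta_k(t)=\frac{\bar\gamma_k}{\alpha_k}\,(t-\kappa_k\log t)+O(1),\qquad \kappa_k=\frac1{\bar\gamma_k}\sum_{l\ne k}\frac{\alpha_lP_{kl}^2}{\bar\gamma_l}>0.$$

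*(b) The best SNR at time $t$ among all equivariant learners is $\bar\gamma_kt/\alpha_k+O(1)$. This value is reached by a learner that also stores cross-correlation matrices.*

**Proof.** (a) Let $I_k(t)=\int_0^t\gamma_k$ and $\gamma^*=\max(\gamma_0,\bar\gamma_1,\dots,\bar\gamma_M)$. Equation (7) is equivalent to

$$\int_0^t\frac{\gamma_k(\tau)+\alpha_k/t}{1+\gamma_k(\tau)+\theta_k(t)}\,d\tau=\alpha_k.$$

Bounding the denominator on both sides gives

$$I_k(t)/\alpha_k-\gamma^*\le\theta_k(t)\le I_k(t)/\alpha_k. \tag{18}$$

Equation (7) also expresses $\theta_k(t)$ as $t/\alpha_k-1$ times a weighted mean of the profile, with weights that vary by a factor of at most $1+\gamma^*$. Since $I_k\ge\gamma_0t_0$, every $\theta_k$ is bounded below by a positive constant.

The function $G_k$ is nondecreasing in each argument. By the variance formula (4), it is at least $\sum_la_{kl}^2\theta_l>0$. So $I_k$ and $\theta_k$ grow linearly, and (1) gives

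$$\gamma_k(t)=\bar\gamma_k-\sum_{l\neq k}P_{kl}^2/\theta_l(t)+O(t^{-2}).$$

By (18), we first obtain $\theta_l(t)=\bar\gamma_lt/\alpha_l+O(\log t)$. Substituting this and integrating again proves (a).

(b) For the upper bound, let $\mathcal K_j$ contain all the data and rotations. Then $b_{k,j}=O_{k,j}^Tw_{k,j}$ is $\mathcal N(0,\bar\gamma_kI)$ and independent of the matrices $Y_{k,i}$. Build the virtual filter with weights $\bar\gamma_k$ on all blocks $j\ge1$. Step 2 of Section 5.4 did not use the length of the strings. Thus (17), Lemma 1(a) and (18) bound the SNR by $\bar\gamma_kt/\alpha_k+O(1)$.

For the lower bound, divide the joint samples into three equal folds, indexed cyclically. Run Algorithm 1 separately on each fold, with the common calibration block and a small $\delta$. By (a) and Theorem 1, the resulting filters have SNRs of order $t$.

Use the filters from fold $i-1$ to form references on fold $i$. These have SNR $\gamma'=\bar\gamma_k-O(1/t)$. Regress data set $k$ on them, within fold $i$ alone. This needs only the auto- and cross-correlation matrices of that fold. By Lemma 1(a) with a single block, the scaled solution $e^{(i)}$ has both $e^{(i)}_\parallel$ and $\|e^{(i)}_\perp\|^2$ tending to

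$$\theta'=\gamma'\Big(\frac{t-t_0}{3\alpha_k}-1\Big).$$

Given the calibration data and the other two folds, $e^{(i)}$ is fixed and $e^{(i+1)}_\perp$ is rotationally invariant. The three noise vectors are therefore asymptotically orthogonal. The sum of the three filters has limiting SNR $3\theta'=\bar\gamma_kt/\alpha_k-O(1)$. □

Table 1 summarizes the results. Avoiding the cross-correlation matrices costs nothing to first order, but it causes an unavoidable delay of $(\kappa_k\log t+O(1))m$ samples.

*Table 1. Equivariant learners under A.1–A.3, as $m\to\infty$ and then $\delta\to0$.*

| Learner | Matrices stored | SNR at time $t$ |
|---|---|---|
| Algorithm 1 | Two per data set | $\theta_k(t)$ |
| Any cross-correlation-free learner | All blockwise autocorrelations | At most $\theta_k(t)$ |
| Best unrestricted learner | Auto- and cross-correlations | $\theta_k(t)+(\bar\gamma_k\kappa_k/\alpha_k)\log t+O(1)$ |

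As an example, take two data sets of dimension $m$ with canonical correlation $\rho$. Then

$$G_1(\theta)=\frac{\rho^2\theta_2}{1+(1-\rho^2)\theta_2},\qquad \kappa_1=\kappa_2=\rho^{-2}.$$

The difference is larger when the calibration is weak. By (18) and Gronwall's inequality, $\theta_k(t)\le\gamma_0t_0e^{\rho^2(t-t_0)}$, which vanishes with $\gamma_0$ at every fixed time. In contrast, batch CCA needs no calibration to recover a nonvanishing part of the canonical variates once $\rho^2(t-t_0-1)>1$ (Bao et al., 2019; Bykhovskaya & Gorin, 2023).

## 7. Conclusions

We have determined the optimal high-dimensional learning curve of equivariant CCA without cross-correlation matrices, for calibrated Gaussian data with one correlated component per data set. The coupled regression architecture of Vía et al. (2007) attains it, once each reference omits its own output and the samples are weighted as in (6). No other use of the blockwise autocorrelation matrices and of $o(m^2)$ additional bits improves on it in the limit of short blocks.

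The converse does not cover non-equivariant learners, or autocorrelation matrices whose weights vary within a block. These cases remain open, as do several canonical components, non-Gaussian sources and time-varying mixing matrices.

## Appendix. Proof of Lemma 1

**Part (a).** Index the rows by $\ell$. Put $\omega_\ell=\gamma_\ell+c$, $D=\mathrm{diag}(\gamma_\ell)$ and $\Omega=\mathrm{diag}(\omega_\ell)$. Write $X=[z,W]$, with $N$ rows and $d$ columns, and let $W_\ell^T$ be the rows of $W$. Define

$$\Gamma_W=W^T\Omega W,\qquad\hat s=\operatorname{tr}\Gamma_W^{-1},\qquad\Pi=I-\Omega W\Gamma_W^{-1}W^T.$$

By F.1, both $\|\Gamma^{-1}\|$ and $\|\Gamma_W^{-1}\|$ are at most $C/m$. Eigenvalue interlacing gives $\operatorname{tr}\Gamma^{-1}=\hat s+o(1)$.

Remove one row by the Sherman–Morrison formula, and apply F.2 with $\tau=\sqrt m$. Uniformly in $\ell$,

$$\Pi_{\ell\ell}=\frac1{1+\omega_\ell\hat s}+o(1),\qquad W_\ell^T\Gamma_W^{-2}W_\ell=\frac{\operatorname{tr}\Gamma_W^{-2}+o(1/m)}{(1+\omega_\ell\hat s)^2}. \tag{A.1}$$

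Let $\phi_\ell=s[(1-c)\gamma_\ell-c\theta]$. Since $1+\omega_\ell s=s(1+\gamma_\ell+\theta)$, the definition of $s$ and equation (5) give

$$\phi_\ell=\gamma_\ell-s\theta\omega_\ell,\qquad1+\phi_\ell=(1-c)(1+\omega_\ell s),\qquad\sum_\ell\frac{\phi_\ell}{1+\omega_\ell s}=0. \tag{A.2}$$

The last two identities imply $\sum_\ell(1+\omega_\ell s)^{-1}=N-d$. On the other hand, $\operatorname{tr}\Pi=N-d+1$. By (A.1) and strict monotonicity, $\hat s=s+o(1)$.

Write $sf=(\mu,v)$, with $\mu$ scalar. The normal equations are

$$z^T\Pi\{(D-\mu\Omega)z+b\}=0,\qquad v=\Gamma_W^{-1}W^T\{(D-\mu\Omega)z+b\}.$$

The vectors $z$ and $b$ are Gaussian and independent of $W$, so these quadratic forms concentrate. The first equation and (A.2) give

$$\mu=\frac{\sum_\ell\Pi_{\ell\ell}\gamma_\ell}{\sum_\ell\Pi_{\ell\ell}\omega_\ell}+o(1)=s\theta+o(1).$$

The second gives

$$\|v\|^2=\sum_\ell(\phi_\ell^2+\gamma_\ell)W_\ell^T\Gamma_W^{-2}W_\ell+o(1).$$

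Subtract $s\theta\hat s=s\theta\sum_\ell\omega_\ell W_\ell^T\Gamma_W^{-2}W_\ell$. By (A.1) and (A.2), the difference is

$$\operatorname{tr}\Gamma_W^{-2}\sum_\ell\frac{\phi_\ell(1+\phi_\ell)}{(1+\omega_\ell s)^2}+o(1)=(1-c)\operatorname{tr}\Gamma_W^{-2}\sum_\ell\frac{\phi_\ell}{1+\omega_\ell s}+o(1)=o(1).$$

Hence $\|v\|^2=s^2\theta+o(1)$, which proves (a).

**Part (b).** Write $f=f^0+\sum_iL_ib_i$, where $f^0$ depends only on $X$ and $L_i=(s\Gamma)^{-1}X_i^T$. By F.1, $\|L_i\|\le C/\sqrt m$.

The second moment hypothesis implies that $v^Tb_i$ is of order $\|v\|$ in probability for every $\mathcal F_{i-1}$-measurable $v$. The same holds for $b_0$ when $v$ depends only on $X$. Hence all cross terms vanish:

$$f_\parallel=f^0_\parallel+o(1),\qquad\|f\|^2=\|f^0\|^2+\sum_i\|L_ib_i\|^2+o(1).$$

These formulas also apply to the Gaussian errors of part (a), for which $\|L_ib_i\|^2=\gamma_i\|L_i\|_F^2+o(1)$. Comparing the two cases gives $f_\parallel=\theta+o(1)$ and

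$$\|f_\perp\|^2=\theta+\sum_{i\ge1}\big(\|L_ib_i\|^2-\gamma_i\|L_i\|_F^2\big)+o(1). \tag{A.3}$$

For $i\geq1$, let $\Gamma_{-i}$ be $\Gamma$ without block $i$. It still contains block $0$, so $\|\Gamma_{-i}^{-1}\|\le C/m$. The Woodbury identity gives

$$\Gamma^{-1}X_i^T=\Gamma_{-i}^{-1}X_i^T\big(I+(\gamma_i+c)X_i\Gamma_{-i}^{-1}X_i^T\big)^{-1}.$$

Apply F.2 with $F=\Gamma_{-i}^{-1}$ and with $F=m\Gamma_{-i}^{-2}$. This yields $\|mL_i^TL_i-\beta_iI\|\le C\sqrt\delta$ for a scalar $0\le\beta_i\le C$. Each term of the sum in (A.3) is therefore at most

$$C\delta\big[(\|b_i\|^2/n-\gamma_i)_++\sqrt\delta\,\big].$$

There are at most $T/\delta$ terms, and (9) follows. □
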